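\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\av}{\operatorname{av}_a}
\title{Taming as Preconditioning: The Interacting Particle Langevin Algorithm with Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent In a latent variable model with $M$ observations, the gradient with respect to the parameter is a sum of $M$ terms. Particle methods for maximum marginal likelihood estimation are therefore stiff, and they are run either with a stepsize of order $1/M$ or with a preconditioner. We show that the coordinate-wise tamed interacting particle Langevin algorithm (tIPLAc), which was designed for superlinear gradients, removes this stiffness without any modification. For strongly convex models with polynomially growing gradients, its $L^2$ error after $n$ steps of size $\lambda$ with $N$ particles is $\mathcal O((NM)^{-1/2}+\lambda^{1/2}+e^{-\mu n\lambda/2})$, with constants independent of $M$ and $N$. The bound holds on every polynomial time horizon without the coordinate-wise dissipativity assumed so far, and for all times with it. The iteration complexity is thus independent of the latent dimension. In contrast, the untamed and the uniformly tamed algorithms need at least $M/3$ iterations, even on a Gaussian model.
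\end{abstract}

\section{Introduction}
Maximum marginal likelihood estimation asks for the parameter $\theta^*$ that maximises $\int p_\theta(x,y)\,dx$, where $y$ is observed and $x$ is latent. When the steps of the Expectation-Maximization algorithm \cite{EM} are intractable, one can instead move $\theta$ jointly with $N$ Langevin particles for $x$. This gives particle gradient descent (PGD) \cite{Kuntz,Caprio} and, with noise added to the parameter, the interacting particle Langevin algorithm (IPLA) \cite{Ipla}. Johnston, Makras and Sabanis \cite{JMS} extended IPLA to polynomially growing gradients by taming \cite{HJK,Sabanis,TULA}. They analysed a uniformly tamed scheme, tIPLAu, and a coordinate-wise one, tIPLAc. The latter performed better in their experiments, but its guarantee needs an additional dissipativity condition in each coordinate. Its proven iteration count grows like the power $2\ell+2$ of the latent dimension, where $\ell$ is the growth order of the Hessian.

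There is a second source of instability, unrelated to growth at infinity. In a hierarchical model each of the $M$ observations has its own latent variable, while $\theta$ is shared. The curvature is then of order $M$ in $\theta$ and of order one in $x$. Kuntz, Lim and Johansen \cite{Kuntz} identified this ill-conditioning. They proposed dividing the parameter gradient by its number of terms, taking a Newton step, or solving the M-step exactly. Without such a change, the stepsize condition of the error bound in \cite{Caprio} forces $\lambda=\mathcal O(1/M)$. Recent work changes the geometry of the flow \cite{SA}, or improves the order and the assumptions of tamed samplers \cite{LN,LMS}. Schemes for stiff multiscale equations, such as \cite{Brehier,CLT,CLM}, are built around an explicit separation of the fast scale.

We ask whether taming already deals with this second problem. A taming function cannot tell whether a gradient is large because of superlinear growth or because it has many terms, so it keeps the scheme stable in both cases. Accuracy is another matter. The analysis in \cite{JMS} treats taming as a small perturbation of the drift. If $M$ is large and $\lambda$ is fixed, the perturbation is typically as large as the drift, and each particle reports little more than the sign of each parameter derivative. Averaging signs or clipped gradients is known to lead to wrong limits in general \cite{Chen,Clip21}.

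In this paper we prove that tIPLAc is nevertheless accurate, with an error bound that is uniform in $M$ (Theorem \ref{thm:main}). The saturated parameter update carries out an approximate M-step (Proposition \ref{prop:mstep}). Uniform taming does not give such a bound (Theorem \ref{thm:lower}), so the two algorithms of \cite{JMS} are separated by a factor of order $M$ at fixed accuracy.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, $\mathcal L(Y)$ for the law of $Y$, and $W_2$ for the Wasserstein-2 distance. Constants $C$ and $C_p$ may change from line to line. They depend only on $d^\theta$, $d_0$, $q$ and the constants in the assumptions below, and $C_p$ also depends on $p$. They never depend on $M,N,\lambda$, on time, or on a particle or observation index.

The letter $K$ denotes a nonnegative \emph{random variable}, also changing from line to line, with $\|K\|_p\le C_p$ for every $p<\infty$. By the H\"older and Minkowski inequalities, this class is closed under products, and under sums or integrals with deterministic weights of total mass at most $C$. A process $Y$ is \emph{tempered} if $\sup_{s\in[j,j+1]}|Y_s|\le K$ for every integer $j\ge0$. Summing squares over unit intervals shows that a tempered process satisfies
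\begin{equation}\label{eq:tempered}
\sup_{s\le t}\frac{|Y_s|}{1+t-s}\le K\qquad\text{for every }t\ge0 .
\end{equation}

\section{Setting and Definitions}
\subsection{Initial setup}
Let $\theta\in\R^{d^\theta}$ and $x=(x^1,\dots,x^M)\in(\R^{d_0})^M$, so that the latent dimension is $d^x=Md_0$. With the data fixed, the negative log-likelihood and the marginal likelihood are
\[
U(\theta,x)=\sum_{m=1}^Mu_m(\theta,x^m),\qquad k(\theta)=\int e^{-U(\theta,x)}dx .
\]
The functions $u_m$ may all be different, and $M=1$ is the unstructured case. Each of the $N$ particles has $M$ blocks. We index the blocks by $a=(i,m)$, put $u_a=u_m$, and write $\av$ for the average over the $NM$ values of $a$. For $\mathbf x=(x^a)_a$ let
\[
F(\theta,\mathbf x)=\av u_a(\theta,x^a).
\]
The interacting particle system of \cite{Ipla} is
\begin{equation}\label{eq:sde}
d\vartheta_t=-M\nabla_\theta F(\vartheta_t,\X_t)\,dt+\sqrt{2/N}\,dB^0_t,\qquad
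d\X^a_t=-\nabla_xu_a(\vartheta_t,\X^a_t)\,dt+\sqrt2\,dB^a_t,
\end{equation}
with independent Brownian motions. The factor $M$ is the stiffness.

\subsection{Taming approach}
Let $\mu$ be the constant in A2 below, let $0<\lambda\le\lambda_0:=\min\{1,1/(4\mu)\}$ and put $t_n=n\lambda$. The taming function
\[
T(w)=\frac{w}{1+\sqrt\lambda\,|w|},\qquad w\in\R,
\]
is applied to vectors coordinate by coordinate. With $g^i_n=M^{-1}\sum_m\nabla_\theta u_m(\theta_n,X^{i,m}_n)$, the algorithm tIPLAc of \cite{JMS} is
\begin{align}
\theta_{n+1}&=\theta_n-\lambda\Big[\mu\theta_n+\frac1N\sum_{i=1}^NT(Mg^i_n-\mu\theta_n)\Big]+\sqrt{2/N}\,(B^0_{t_{n+1}}-B^0_{t_n}),\label{eq:theta}\\
X^a_{n+1}&=X^a_n-\lambda\Big[\mu X^a_n+T\big(\nabla_xu_a(\theta_n,X^a_n)-\mu X^a_n\big)\Big]+\sqrt2\,(B^a_{t_{n+1}}-B^a_{t_n}).\label{eq:X}
\end{align}
It uses only $\nabla U$ and $\mu$, and is not told the value of $M$. We start \eqref{eq:sde} from the same point $(\theta_0,X_0)$.

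Replacing $T$ by the identity gives IPLA, and also removing the noise in \eqref{eq:theta} gives PGD. The algorithm tIPLAu uses the time step $\gamma=\lambda/N^{2\ell+1}$, subject only to $\gamma\le1/(4\mu)$. It tames the whole vector $w=\nabla U(v)-\mu v$, at $v=(\theta_n,X^i_n)$, to $w/(1+\sqrt\gamma\,|w|)$.

\subsection{Essential quantities and proof strategy}
Define
\begin{gather*}
\sigma=\max\{\lambda^{1/2},M^{-1/2}\},\qquad \bar g_n=\nabla_\theta F(\theta_n,X_n)=\frac1N\sum_ig^i_n,\qquad \eta^i_n=g^i_n-\bar g_n-\frac{\mu\theta_n}M,\\
\hat\theta_n=\arg\min F(\cdot,X_n),\qquad \Delta_n=F(\theta_n,X_n)-F(\hat\theta_n,X_n).
\end{gather*}
Thus $\hat\theta_n$ is the exact M-step for the current particles, $\Delta_n$ is its optimality gap, and $\eta^i_n$ measures the disagreement of particle $i$ with the average. The bracket in \eqref{eq:theta} equals $M(\bar g_n-r_n)$, where
\begin{equation}\label{eq:defect}
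r_n=\frac1N\sum_i\Big[\bar g_n+\eta^i_n-\frac1MT\big(M(\bar g_n+\eta^i_n)\big)\Big]
\end{equation}
is the taming defect. Moment bounds alone give $|r_n|\le\sqrt\lambda MK$. We remove the factor $M$ in three steps.

First, the particles agree: $|\eta^i_n|\le\sigma K$. The summands of $g^i_n$ depend on one another through the parameter path, which is very sensitive to the noise when the taming saturates. We therefore prove a law of large numbers that is uniform over parameter paths and in time (Lemma \ref{lem:agree}). Second, agreement makes \eqref{eq:theta} a descent method for $F(\cdot,X_n)$, fast enough to keep $|\bar g_n|\le\sigma K$ after an initial layer (Lemma \ref{lem:gap}). Third, these two bounds give $|r_n|\le K\min\{\sigma,\sqrt\lambda M\sigma^2\}\le\sqrt\lambda K$, whether or not the taming saturates. A synchronous coupling with \eqref{eq:sde} then applies. The global error is split into concentration, ergodicity and discretisation terms, as in \cite{Ipla,JMS}.

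\section{Main Assumptions and Results}
Each $u_m$ is of class $C^1$, and we normalise $u_m(0)=0$.

\medskip\noindent\textbf{A1}. There are $L,\ell>0$ such that, for all $m,v,v'$,
\[
|\nabla u_m(0)|\le L,\qquad|\nabla u_m(v)-\nabla u_m(v')|\le L(1+|v|^\ell+|v'|^\ell)|v-v'| .
\]
\textbf{A2}. There is $\mu>0$ such that, for all $v=(\theta,x)$ and $v'=(\theta',x')$,
\[
\langle v-v',\nabla U(v)-\nabla U(v')\rangle\ge\mu\big(M|\theta-\theta'|^2+|x-x'|^2\big).
\]
Assumption A2 holds if every $u_m$ is $\mu$-strongly convex. It also covers regression models in which one observation informs only one direction of $\theta$. The next condition corresponds to A3-i of \cite{JMS}. It is \emph{optional} here and affects only the time horizon.

\medskip\noindent\textbf{A3}. There is $b>0$ such that $v^{(j)}\partial_ju_m(v)\ge\frac\mu2|v^{(j)}|^2-b$ for all $m$, $v$ and coordinates $j$.

\medskip\noindent\textbf{A4}. The initial condition is independent of the Brownian motions. The blocks $X^{i,m}_0$ are independent, and their laws do not depend on $i$. For every $p$ there is $c_p$ with $\|\theta_0\|_p+\|X^a_0\|_p\le c_p$ for all $a$.

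\medskip\noindent Starting at zero, or from independent standard Gaussians, satisfies A4. Throughout, we fix an arbitrary $q\ge1$ and set
\[
n_*=\lfloor\lambda^{-q}\rfloor\ \text{ in general},\qquad n_*=\infty\ \text{ if A3 is assumed}.
\]

\begin{remark}\label{rem:convex}
By A2, each $u_m(\theta,\cdot)$ and each $F(\cdot,\mathbf x)$ is $\mu$-strongly convex, and $F$ is convex. With A1 this gives $F\ge\frac\mu4(|\theta|^2+\av|x^a|^2)-L^2/\mu$. Strong convexity in $\theta$ also gives
\begin{equation}\label{eq:PL}
\frac\mu2|\theta_n-\hat\theta_n|^2\le\Delta_n\le\frac{|\bar g_n|^2}{2\mu},\qquad|\hat\theta_n|\le\frac1\mu|\nabla_\theta F(0,X_n)| .
\end{equation}
\end{remark}

\subsection{Properties of the taming function}
The first two properties are immediate from the definition. All arguments are real.

\medskip\noindent\textbf{Property 1}. $T$ is odd and increasing, and $|T(w)|\le\min\{|w|,\lambda^{-1/2}\}$.

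\medskip\noindent\textbf{Property 2}. $|w-T(w)|\le\min\{|w|,\sqrt\lambda\,w^2\}$.

\medskip\noindent\textbf{Property 3}. $g\,T(M(g+\eta))\ge|g|/(2\sigma)-(1+|\eta|/\sigma)^2$.
\begin{proof}
We may assume $g\ge0$. Put $z=|\eta|/\sigma$. If $g\ge\sigma(1+z)$, then
\[
T(M(g+\eta))\ge T(M\sigma)=\big((M\sigma)^{-1}+\sqrt\lambda\big)^{-1}\ge\frac1{2\sigma}.
\]
Suppose $g<\sigma(1+z)$. The product can be negative only if $g\le|\eta|$, so it is at least $-|\eta|T(M|\eta|)$. For either value of $\sigma$, Property 1 gives $T(M|\eta|)\le(1+z)/\sigma$. Hence the product is at least $-z(1+z)\ge g/(2\sigma)-(1+z)^2$.
\end{proof}

\subsection{Preliminary Theoretical Statements}
For fixed $M$, the potential $U$ satisfies A1 and A2 of \cite{JMS}. Therefore \eqref{eq:sde} has a global strong solution and an invariant law with density proportional to $e^{-NMF}$ \cite[Proposition 1]{JMS}. Let $\pi^N_\Theta$ be the $\theta$-marginal of this law.

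\begin{proposition}\label{prop:conc}
Let A1 and A2 hold. Then $k$ has a unique maximiser $\theta^*$, and $W_2(\pi^N_\Theta,\delta_{\theta^*})\le\sqrt{d^\theta/(\mu NM)}$.
\end{proposition}
\begin{proof}
This is the concentration bound of \cite{Ipla,JMS} with the constant $\mu M$. By Pr\'ekopa's theorem applied to the convex function $U-\mu M|\theta|^2/2$, the function $-\log k$ is $\mu M$-strongly convex. Since $\pi^N_\Theta\propto k^N$, integration by parts gives
\[
d^\theta=\int\langle\theta-\theta^*,-N\nabla\log k\rangle\,d\pi^N_\Theta\ge\mu NM\int|\theta-\theta^*|^2d\pi^N_\Theta.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:erg}
Let A1, A2 and A4 hold. Then $W_2(\mathcal L(\vartheta_t),\pi^N_\Theta)\le Ce^{-\mu t/2}$ for all $t\ge0$.
\end{proposition}
\begin{proof}See Appendix \ref{app:cont}.\end{proof}

\subsection{Discretisation Error Estimates}
The first estimate says that tIPLAc solves the M-step to accuracy $\sigma$.

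\begin{proposition}\label{prop:mstep}
Let A1, A2 and A4 hold. Then $\|\theta_n-\hat\theta_n\|_2\le C\sigma(1+1/t_n)$ for all integers $1\le n\le n_*$.
\end{proposition}

\begin{proposition}\label{prop:disc}
Let A1, A2 and A4 hold. Then $\|\theta_n-\vartheta_{t_n}\|_2\le C(\lambda^{1/2}+e^{-\mu t_n/2})$ for all integers $0\le n\le n_*$.
\end{proposition}
\begin{proof}Both propositions are proved in Appendix \ref{app:scheme}.\end{proof}

The transient term accounts for an initial layer. The diffusion $\vartheta$ relaxes in a time of order $1/M$, whereas the tamed gradient moves each coordinate by at most $\sqrt\lambda$ per step.

\subsection{Main results and global error}
\begin{theorem}\label{thm:main}
Let A1, A2 and A4 hold, and let $q\ge1$. There is a constant $C$, independent of $M,N,\lambda$ and $n$, such that the iterates of tIPLAc satisfy
\[
\big(\E|\theta_n-\theta^*|^2\big)^{1/2}\le\sqrt{\frac{d^\theta}{\mu NM}}+C\lambda^{1/2}+Ce^{-\mu n\lambda/2}
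\]
for all $M,N\ge1$, all $\lambda\le\lambda_0$ and all $n\le\lambda^{-q}$. If A3 also holds, the bound is valid for every $n$.
\end{theorem}
\begin{proof}
The left side is at most $\|\theta_n-\vartheta_{t_n}\|_2+W_2(\mathcal L(\vartheta_{t_n}),\pi^N_\Theta)+W_2(\pi^N_\Theta,\delta_{\theta^*})$. Apply Propositions \ref{prop:conc}, \ref{prop:erg} and \ref{prop:disc}.
\end{proof}

For $n\ge1$, the last Gaussian increment alone makes the error at least $\sqrt{2\lambda d^\theta/N}$. The order $\lambda^{1/2}$ is therefore sharp for bounded $N$.

\begin{corollary}\label{cor}
Let A1, A2 and A4 hold. There are $c_0,\epsilon_0>0$, independent of $M$, such that for $\epsilon\le\epsilon_0$ the choices
\[
N=\Big\lceil\frac{9d^\theta}{\mu M\epsilon^2}\Big\rceil,\qquad\lambda=c_0\epsilon^2,\qquad n=\Big\lceil\frac{\log(1/\lambda)}{\mu\lambda}\Big\rceil=\mathcal O\big(\epsilon^{-2}\log(1/\epsilon)\big)
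\]
give $\|\theta_n-\theta^*\|_2\le\epsilon$.
\end{corollary}
\begin{proof}
Take $q=2$ and $c_0=1/(9C^2)$. For small $\epsilon$ we have $\lambda\le\lambda_0$ and $n\le\lambda^{-2}$, and each term in Theorem \ref{thm:main} is at most $\epsilon/3$.
\end{proof}

To compare algorithms we use the Gaussian hierarchical model of \cite[Example 1]{Kuntz}, with all observations equal to $10$. Up to a constant,
\begin{equation}\label{eq:gauss}
u_m(\theta,x)=\tfrac12(x-\theta)^2+\tfrac12(x-10)^2,\qquad\theta^*=10,\qquad\mu=\tfrac13 .
\end{equation}

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:gauss} with $M\ge100$, any $N$, and all variables started at zero.
\begin{enumerate}
\item[(i)] For tIPLAu with any $0<\gamma\le1/(4\mu)$, one has $\|\theta_n-\theta^*\|_2\ge3$ for all $n\le M/3$.
\item[(ii)] For IPLA and PGD with any $\lambda>0$, either the same lower bound holds or $|\E\theta_n|\to\infty$ geometrically.
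\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Part (ii) records the ill-conditioning found in \cite{Kuntz} and is included for comparison. In part (i) the scheme is stable, but the $M$ latent variables have to share a gradient step of total length at most $\sqrt\gamma$.

\subsection{Summary of contributions and discussion}
\begin{itemize}
\item The unmodified tIPLAc reaches accuracy $\epsilon$ with a stepsize and an iteration count independent of $M$. One particle suffices once $M\ge9d^\theta/(\mu\epsilon^2)$.
\item This complexity bound needs no coordinate-wise dissipativity, and no smoothness beyond A1.
\item Coordinate-wise taming is provably faster than uniform taming, by a factor of order $M$ at fixed accuracy.
\end{itemize}
\begin{table}[h]
\centering
\caption{Iterations needed for accuracy $\epsilon$ with $M$ observations}
\begin{tabular}{llcc}
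\toprule
Algorithm&Iterations&Growth&A3 needed\\
\midrule
PGD, IPLA (Theorem \ref{thm:lower})&at least $M/3$, if stable&linear&--\\
tIPLAu (Theorem \ref{thm:lower})&at least $M/3$&linear&--\\
tIPLAc \cite[Corollary 2]{JMS}&bound with the factor $M^{2\ell+2}\epsilon^{-2}$&polynomial&yes\\
tIPLAc (Corollary \ref{cor})&$\mathcal O(\epsilon^{-2}\log(1/\epsilon))$&polynomial&no\\
\bottomrule
\end{tabular}
\end{table}

The results have the following limits. Corollary \ref{cor} beats the lower bound $M/3$ when $\epsilon^{-2}\log(1/\epsilon)\ll M$, and Theorem \ref{thm:lower} does not concern explicitly preconditioned methods. We do not track the dependence of $C$ on $d^\theta$ and $d_0$. Assumption A2 requires curvature of order $M$ in every direction of $\theta$, and A4 is stronger than the initial condition in \cite{JMS}. Without A3 we make no claim about the limit $n\to\infty$ at fixed $\lambda$.

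Several ideas come from earlier work. Sign and clipped gradient methods are known to adapt to uneven smoothness in optimisation \cite{Bernstein,Zhang}. E, Ma and Wu \cite{EMW} bound the Rademacher complexity of residual networks by propagating it along a flow. Lemma \ref{lem:agree} does this for the Gaussian width, and uses contraction to make the bound uniform in time. The last-exit argument in Lemma \ref{lem:gap} is in the spirit of Pemantle and Rosenthal \cite{PR}. Lemma \ref{lem:cont} uses Wang's Harnack inequality \cite{Wang}, integrated against the invariant measure as is usual for heat kernel bounds.

\section{Examples}
\subsection{Random effects regression with thin tails}\label{sec:reg}
Take the thin-tailed prior used in \cite{JMS}, centred at a linear predictor, and one Gaussian observation for each latent variable:
\[
u_m(\theta,x)=(x-\langle z_m,\theta\rangle)^4+(x-\langle z_m,\theta\rangle)^2+\tfrac12(x-y_m)^2 .
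\]
Suppose that the $z_m$ and $y_m$ are uniformly bounded, and that $M^{-1}\sum_mz_mz_m^{\top}\succeq\kappa I$ for a fixed $\kappa\in(0,1]$. Then A1 and A2 hold, while A3 fails (Appendix \ref{app:verify}). The tIPLAc theorem of \cite{JMS} does not apply to this model, but Corollary \ref{cor} does, uniformly in $M$.

\subsection{Gaussian hierarchy -- Toy example}
The model \eqref{eq:gauss} satisfies A1 and A2. Started at zero with one particle, tIPLAc reaches error $1/10$ for all large $M$ in a number of iterations that does not depend on $M$. With any number of particles and any admissible stepsize, tIPLAu has error at least $3$ throughout its first $M/3$ iterations.

\appendix
\section{Proofs of Section 3}
Assumptions A1, A2 and A4 are in force in Appendices \ref{app:cont} and \ref{app:scheme}.

\subsection{Uniform moment bounds for the continuous dynamics}\label{app:cont}
\begin{lemma}\label{lem:env}
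Let $\kappa\ge1$, $0\le\varsigma\le\sqrt2$ and $dY_t=-\kappa\phi_t(Y_t)dt+\varsigma\,dB_t$. Suppose that the random maps $\phi_t$ satisfy
\[
\langle y-y',\phi_t(y)-\phi_t(y')\rangle\ge\mu|y-y'|^2,\qquad|\phi_t(y)|\le C(1+A_t+|y|^{\ell+1}),
\]
with $A_t\ge0$. Then $O_t=\varsigma\int_0^te^{-\kappa\mu(t-s)}dB_s$ is tempered, and
\begin{equation}\label{eq:env}
|Y_t|\le|Y_0|+|O_t|+C\int_0^t\kappa e^{-\kappa\mu(t-s)}\big(1+A_s+|O_s|^{\ell+1}\big)ds .
\end{equation}
If $|Y_0|\le K$, then $Y$ is tempered in each of two cases: $A$ is tempered, or $\kappa=1$ and $A_s\le K$ for every $s$.
\end{lemma}
\begin{proof}
The coordinates of $O_j$ are Gaussian with variance at most $1/\mu$. For $t\in[j,j+1]$, integration by parts gives $|O_t|\le|O_j|+2\varsigma\sup_{s\in[j,j+1]}|B_s-B_j|$. So $O$ is tempered. The path $Y-O$ is absolutely continuous, and
\[
\tfrac d{dt}|Y_t-O_t|\le-\kappa\mu|Y_t-O_t|+\kappa|\phi_t(O_t)-\mu O_t|\quad\text{a.e.}
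\]
This proves \eqref{eq:env}. In the first case, split the integral into the intervals $[t-j-1,t-j]$, whose weights are at most $e^{-\mu j}/\mu$. In the second case, the supremum of the integral over $t\in[j,j+1]$ is at most $e^\mu$ times its value at $j+1$.
\end{proof}

\begin{lemma}\label{lem:cont}
The processes $\vartheta$ and $\X^a$ are tempered.
\end{lemma}
\begin{proof}
The process $Z=(\sqrt N\vartheta,\X)$ has dimension $\mathsf d\le CNM$ and solves $dZ=-\nabla V(Z)dt+\sqrt2\,dB$, where $V(\sqrt N\theta,\mathbf x)=NMF(\theta,\mathbf x)$. By Remark \ref{rem:convex}, $V$ is convex and $V(z)\ge\mu|z|^2/4-CNM$. For convex $V$, Wang's Harnack inequality \cite{Wang} states that the semigroup $P_t$ of $Z$ satisfies
\[
(P_tf(z))^2\le e^{|z-y|^2/(2t)}P_t(f^2)(y)\qquad\text{for all measurable }f\ge0\text{ and all }z,y.
\]
Its coupling proof \cite{ATW} uses only the monotonicity of the locally Lipschitz field $\nabla V$.

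Condition on $Z_0=z$ and put $s=\min\{t,1\}$. By A1, a standard Gaussian vector $G$ satisfies $\E V(z+\sqrt sG)\le NMA$, where $A=C(1+|\theta_0|^{\ell+2}+\av|X^a_0|^{\ell+2})$. Multiply the Harnack inequality by $e^{-|z-y|^2/(2s)-V(y)}$ and integrate in $y$. Jensen's inequality on the left and the invariance of $e^{-V}$ on the right give
\begin{equation}\label{eq:harnack}
(P_tf(z))^2\le(2\pi s)^{-\mathsf d/2}e^{NMA}\int f^2e^{-V}dy .
\end{equation}
For $t\ge1$, take $f=e^{V/4}$ to obtain $\E_ze^{V(Z_t)/4}\le e^{CNMA}$.

For $0<t<1$, let $\dot z_t=-\nabla V(z_t)$ with $z_0=z$, and take $f(y)=\exp(V(y)/2-|y-z_t|^2/(8t))$. Then \eqref{eq:harnack} reads $(P_tf(z))^2\le2^{\mathsf d/2}e^{NMA}$. It\^o's formula and monotonicity give, for integers $j\ge1$,
\[
\E_z|Z_t-z_t|^{2j}\le2j(\mathsf d+2j-2)\int_0^t\E_z|Z_u-z_u|^{2j-2}du .
\]
The moments of $\sqrt2B_t$ satisfy this with equality. By induction they dominate those of $Z_t-z_t$, so $\E_z\exp(|Z_t-z_t|^2/(8t))\le2^{\mathsf d/2}$. The Cauchy--Schwarz inequality now yields
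\[
\E_ze^{V(Z_t)/4}\le(P_tf(z))^{1/2}\,2^{\mathsf d/4}\le e^{CNMA}.
\]

In both cases Jensen's inequality gives $\E_ze^{F(\vartheta_t,\X_t)/4}\le e^{CA}$. Thus $\E\exp(F(\vartheta_t,\X_t)/4-CA)\le1$. Since $A\le K$ and $F\ge\mu|\theta|^2/4-C$, we get $|\vartheta_t|\le K$ for every $t$. Lemma \ref{lem:env} with $\kappa=1$ and $A_t=|\vartheta_t|^{\ell+1}$ shows that $\X^a$ is tempered. A second application, with $\kappa=M$ and $A_t=\av|\X^a_t|^{\ell+1}$, shows that $\vartheta$ is tempered.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $(\tilde\theta,\tilde X)$ solve \eqref{eq:sde} with the same Brownian motions and with additional drifts $M\rho^0_t$ and $\rho^a_t$. Put $\mathsf e=\tilde\theta-\vartheta$, $D^2=\av|\tilde X^a-\X^a|^2$ and $\mathcal E=|\mathsf e|^2/M+D^2$. Then
\begin{align}
\mathcal E_t&\le e^{-\mu t}\mathcal E_0+\frac1\mu\int_0^te^{-\mu(t-s)}\big(|\rho^0_s|^2+\av|\rho^a_s|^2\big)ds,\label{eq:compA}\\
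|\mathsf e_t|&\le e^{-\mu Mt}|\mathsf e_0|+\int_0^tMe^{-\mu M(t-s)}\big(\Lambda_sD_s+|\rho^0_s|\big)ds,\label{eq:compB}
\end{align}
where $\Lambda_s^2=C\av(1+|\vartheta_s|+|\tilde X^a_s|+|\X^a_s|)^{2\ell}$.
\end{lemma}
\begin{proof}
The noises cancel. Averaging A2 over the particles and dividing by $M$ gives
\[
\tfrac12\dot{\mathcal E}\le-\mu(|\mathsf e|^2+D^2)+\langle\mathsf e,\rho^0\rangle+\av\langle\tilde X^a-\X^a,\rho^a\rangle .
\]
Young's inequality and $\mathcal E\le|\mathsf e|^2+D^2$ give \eqref{eq:compA}. Strong convexity of $F(\cdot,\tilde X)$ gives
\[
\tfrac d{dt}|\mathsf e|\le-\mu M|\mathsf e|+M|\nabla_\theta F(\vartheta,\tilde X)-\nabla_\theta F(\vartheta,\X)|+M|\rho^0| .
\]
The middle difference is at most $\Lambda D$, by A1 and Cauchy--Schwarz. This proves \eqref{eq:compB}.
\end{proof}

We use \eqref{eq:compB} together with
\begin{equation}\label{eq:conv}
\int_0^tMe^{-\mu M(t-s)}e^{-\mu s/2}ds\le\frac2\mu e^{-\mu t/2}\qquad(M\ge1).
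\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:erg}]
In Lemma \ref{lem:comp}, let $(\tilde\theta,\tilde X)$ be a stationary solution of \eqref{eq:sde}. By \eqref{eq:compA}, $\mathcal E_t\le e^{-\mu t}\mathcal E_0\to0$. So for fixed $M$ and $N$ the law of $(\vartheta_t,\X_t)$ tends to the invariant law. Lemma \ref{lem:cont} and Fatou's lemma then give $|\tilde\theta_t|+|\tilde X^a_t|\le K$. Hence $|\mathsf e_0|\le K$ and $\Lambda_sD_s\le Ke^{-\mu s/2}$. By \eqref{eq:compB} and \eqref{eq:conv}, $|\mathsf e_t|\le Ke^{-\mu t/2}$.
\end{proof}

\subsection{Coordinate-wise tamed scheme}\label{app:scheme}
\subsubsection{Key quantities}
Let $(\bar\theta_s,\bar X_s)$ be the continuous interpolation of \eqref{eq:theta}--\eqref{eq:X} in which the drift is frozen on each $[t_n,t_{n+1})$. Put $\zeta^a_n=\lambda^{-1/2}\sup_{s\in[t_n,t_{n+1}]}|B^a_s-B^a_{t_n}|\le K$, and define $\zeta^0_n$ likewise. By Property 1, for $s\in[t_n,t_{n+1}]$,
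\begin{equation}\label{eq:incr}
|\bar\theta_s-\theta_n|\le C\sqrt\lambda(1+|\theta_n|+\zeta^0_n),\qquad|\bar X^a_s-X^a_n|\le C\sqrt\lambda(1+|X^a_n|+\zeta^a_n).
\end{equation}
Each step multiplies the state by $1-\lambda\mu$, adds a vector of norm at most $C\sqrt\lambda$ to each block, and adds Gaussian noise. Summing the geometric series gives the crude bound
\begin{equation}\label{eq:crude}
|\theta_n|+|X^a_n|\le\lambda^{-1/2}K\qquad\text{for all }n .
\end{equation}

If A3 is assumed, set $\tau=\infty$. Otherwise define the stopping time
\[
\tau=n_*\wedge\min\{n:|\theta_n|>H_{t_n}\},\qquad H_t=1+|\vartheta_t|+\frac1\mu|\nabla_\theta F(0,\X_t)|+\sqrt{2\Delta_0/\mu}.
\]
The process $H$ is tempered, by Lemma \ref{lem:cont} and \eqref{eq:PL}.

A \emph{step path} is a map $\beta$ with values in $\R^{d^\theta}$ that is constant on each $[t_n,t_{n+1})$. Let $\Xi^a[\beta]$ be the solution of
\[
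d\Xi_t=-\nabla_xu_a(\beta_t,\Xi_t)\,dt+\sqrt2\,dB^a_t,\qquad\Xi_0=X^a_0 .
\]
The noise is additive, so this solution is defined pathwise for all $\beta$ at once. At a fixed time it is continuous in the finitely many values of $\beta$ on which it depends. We will substitute the random step path $\alpha_s=\theta_n\mathbf 1_{\{n\le\tau\}}$, $s\in[t_n,t_{n+1})$.

\subsubsection{Moment bounds}
\begin{lemma}\label{lem:alpha}
The process $\alpha$ is tempered. Under A3, also $|X^a_n|\le K$ for all $n$.
\end{lemma}
\begin{proof}
Without A3, on $\{1\le n\le\tau\}$ we have $|\theta_n|\le H_{t_{n-1}}+\sqrt{d^\theta}+\sqrt2|B^0_{t_n}-B^0_{t_{n-1}}|$, which proves the claim.

Assume A3. Let $z_n$ be a coordinate of $\theta_n$ or of $X^a_n$, and let $\xi_{n+1}$ be its noise increment. Its bracket in \eqref{eq:theta} or \eqref{eq:X} is an average of terms $\mu z_n+T(h-\mu z_n)$, where $h$ is the corresponding partial derivative of $U$. Each such term lies between $\mu z_n$ and $h$. If $z_n\ge R:=2\sqrt{b/\mu}$, then A3 gives $h\ge\mu z_n/4$. If $z_n<R$, we use Property 1. With $\varrho=1-\lambda\mu/4$, the two cases give
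\[
z_{n+1}\le\max\{\varrho z_n,R+1\}+\xi_{n+1}.
\]
Let $o_{n+1}=\varrho o_n+\xi_{n+1}$ and $o_0=0$. By induction,
\[
z_n-o_n\le|z_0|+\max_{j<n}\varrho^{\,n-1-j}(R+1+|o_j|).
\]
The step process $o$ is tempered, by the argument for $O$ in Lemma \ref{lem:env} with summation by parts. Split the maximum into unit time intervals, whose weights decay geometrically. This shows that the right side is tempered. The same argument applies to $-z_n$.
\end{proof}

\begin{lemma}\label{lem:latent}
On $\{n\le\tau\}$ one has $|X^a_n-\Xi^a_{t_n}[\alpha]|\le\sqrt\lambda K$ and $|X^a_n|\le K$.
\end{lemma}
\begin{proof}
The process $\Xi=\Xi^a[\alpha]$ is tempered, by Lemmas \ref{lem:env} and \ref{lem:alpha}. So it suffices to prove the first bound. For $s\in[t_j,t_{j+1})$ and $j<\tau$, strong convexity of $u_a(\theta_j,\cdot)$, Property 2, A1 and \eqref{eq:incr} give
\[
\tfrac d{ds}|\bar X^a_s-\Xi_s|\le-\mu|\bar X^a_s-\Xi_s|+C\sqrt\lambda\,(1+|\theta_j|+|X^a_j|+\zeta^a_j)^{2\ell+2}.
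\]
Under A3, integrate and use Lemma \ref{lem:alpha}.

Otherwise let $\tau_a$ be the first $j$ with $|X^a_j-\Xi_{t_j}|>1$. On $\{j<\tau\wedge\tau_a\}$ the last term is at most $\sqrt\lambda K$. Hence $|X^a_n-\Xi_{t_n}|\le\sqrt\lambda K$ on $\{n\le\tau\wedge\tau_a\}$. Markov's inequality gives $\PP(\tau_a=n\le\tau)\le C_p\lambda^{p/2}$, and therefore $\PP(\tau_a\le\tau)\le C_p\lambda^{p/2-q}$ for every $p$. In particular $\mathbf 1_{\{\tau_a\le\tau\}}\le\lambda K$. On this event use \eqref{eq:crude}.
\end{proof}

\subsubsection{Agreement between the particles}
\begin{lemma}\label{lem:agree}
On $\{n\le\tau\}$ one has $|\eta^i_n|\le\sigma K$.
\end{lemma}
\begin{proof}
Fix $t=t_n$, a particle $i$ and a coordinate of $\theta$. Let $f_m(\beta)$ be that coordinate of $\nabla_\theta u_m(\beta_t,\Xi^{i,m}_t[\beta])$. By A4, the random functions $f_1,\dots,f_M$ are independent, and the deterministic functions $\bar f_m(\beta)=\E f_m(\beta)$ do not depend on $i$. For an integer $\nu\ge1$, let $\mathcal A_\nu$ be the set of step paths on $[0,t]$ with $|\beta_s|\le\nu(1+t-s)$ for all $s\le t$. It is a compact subset of a finite-dimensional space. We claim that
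\begin{equation}\label{eq:ulln}
S_\nu:=\sup_{\beta\in\mathcal A_\nu}\Big|\sum_{m=1}^M\big(f_m(\beta)-\bar f_m(\beta)\big)\Big|\quad\text{satisfies}\quad\|S_\nu\|_p\le C_p\nu^Q\sqrt M .
\end{equation}
Here and below $Q$ is a sufficiently large exponent depending only on $\ell$.

\emph{Step 1: the claim implies the lemma.} Let $\nu_*$ be the least $\nu$ with $\alpha\in\mathcal A_\nu$. By Lemma \ref{lem:alpha} and \eqref{eq:tempered}, $\nu_*\le K$. Hence
\[
S_{\nu_*}\le\nu_*^{Q+2}\sum_{\nu\ge1}\nu^{-Q-2}S_\nu\le\sqrt MK .
\]
By Lemma \ref{lem:latent} and A1, on $\{n\le\tau\}$ the chosen coordinate of $g^i_n$ is within $\sqrt\lambda K$ of $M^{-1}\sum_mf_m(\alpha)$. It is therefore within $\sigma K$ of $M^{-1}\sum_m\bar f_m(\alpha)$, which does not depend on $i$. Averaging over $i$ gives $|g^i_n-\bar g_n|\le\sigma K$. Finally $\mu|\theta_n|/M\le\sigma K$.

\emph{Step 2: symmetrisation and grouping.} Let $G_1,\dots,G_M$ be standard Gaussians independent of everything else. The symmetrisation inequalities \cite[Chapters 4 and 6]{LT} give
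\[
\|S_\nu\|_p\le\sqrt{2\pi}\,\Big\|\sup_{\beta\in\mathcal A_\nu}\Big|\sum_mG_mf_m(\beta)\Big|\Big\|_p .
\]
Let $O^m$ be the process of Lemma \ref{lem:env} for $B^{i,m}$, with $\kappa=1$ and $\varsigma=\sqrt2$. Put
\[
w_m=1+|X^{i,m}_0|+\sup_{s\le t}\frac{|O^m_s|}{1+t-s}\le K .
\]
Since $1+t-u\le(1+t-s)(1+s-u)$ for $u\le s\le t$, the bound \eqref{eq:env} gives
\begin{equation}\label{eq:ball}
|\Xi^{i,m}_s[\beta]|\le C\big(\nu w_m(1+t-s)\big)^{\ell+1},\qquad\beta\in\mathcal A_\nu,\ s\le t .
\end{equation}
Condition on the initial condition and the Brownian motions, and let $I_j=\{m:j\le w_m<j+1\}$ for $j\ge1$. We show in Steps 3 and 4 that
\begin{equation}\label{eq:group}
\Big\|\sup_{\beta\in\mathcal A_\nu}\Big|\sum_{m\in I_j}G_mf_m(\beta)\Big|\Big\|_{L^p(G)}\le C_p(\nu j)^Q\sqrt{|I_j|}.
\end{equation}
This implies \eqref{eq:ulln}, because Cauchy--Schwarz gives $\sum_jj^Q\sqrt{|I_j|}\le C(\sum_mw_m^{2Q+2})^{1/2}\le\sqrt MK$.

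\emph{Step 3: the Gaussian width contracts along the flow.} For a continuous map $\Phi$ from $\mathcal A_\nu$ to a Euclidean space, let $\omega(\Phi)=\E_G\sup_\beta\langle G,\Phi(\beta)\rangle$, with $G$ standard Gaussian in that space. The functional $\omega$ is nonnegative, subadditive, positively homogeneous, unchanged by adding a constant vector, and Lipschitz for the supremum norm. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Vershynin} says that a centred Gaussian process with smaller increment variances has a smaller expected supremum. Write $[\Phi]=|\Phi(\beta)-\Phi(\beta')|$. The inequality gives
\begin{equation}\label{eq:SF}
[\Phi]^2\le[\Psi_1]^2+[\Psi_2]^2\ \text{ for all }\beta,\beta'\quad\Longrightarrow\quad\omega(\Phi)\le\omega(\Psi_1)+\omega(\Psi_2).
\end{equation}

Fix $I=I_j$ and consider the following maps of $\beta$:
\[
\Xi_s=\big(\Xi^{i,m}_s[\beta]\big)_{m\in I},\qquad\phi_s=\big(\nabla_xu_m(\beta_s,\Xi^{i,m}_s[\beta])\big)_{m\in I}.
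\]
By \eqref{eq:ball} and A1, all points $(\beta_s,\Xi^{i,m}_s[\beta'])$ with $m\in I$ and $\beta,\beta'\in\mathcal A_\nu$ lie in a ball on which every $\nabla u_m$ is Lipschitz with constant
\[
L_s=C\big(\nu j(1+t-s)\big)^{\ell(\ell+1)}\ge\mu .
\]
Put $h=\mu/L_s^2$. On this ball, the map $x\mapsto x-h\nabla_xu_m(\theta,x)$ has Lipschitz constant at most $(1-2h\mu+h^2L_s^2)^{1/2}\le1-h\mu/2$. For each block $m\in I$, convexity of the square therefore gives
\[
[\Xi^m_s-h\phi^m_s]^2\le\Big(\big(1-\tfrac{h\mu}2\big)[\Xi^m_s]+hL_s[\beta_s]\Big)^2\le\big(1-\tfrac{h\mu}2\big)[\Xi^m_s]^2+2[\beta_s]^2 .
\]
Sum over $m$ and apply \eqref{eq:SF}. Since $\omega(\beta_s)\le\sqrt{d^\theta}\,\nu(1+t-s)$, we obtain
\[
\omega(\Xi_s-h\phi_s)\le\big(1-\tfrac{h\mu}4\big)\omega(\Xi_s)+\sqrt{2d^\theta|I|}\,\nu(1+t-s).
\]
Let $s<t$. For small $\varepsilon>0$, every step path is constant on $[s,s+\varepsilon]$, and the paths $\Xi[\beta]$ are equicontinuous. So, uniformly in $\beta$,
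\[
\Xi_{s+\varepsilon}=\Big(1-\frac\varepsilon h\Big)\Xi_s+\frac\varepsilon h(\Xi_s-h\phi_s)+\sqrt2\,\big(B^{i,m}_{s+\varepsilon}-B^{i,m}_s\big)_{m\in I}+o(\varepsilon).
\]
The Brownian term does not depend on $\beta$ and so does not affect $\omega$. Hence the upper right derivative of the continuous function $s\mapsto\omega(\Xi_s)$ is at most
\[
\frac{\omega(\Xi_s-h\phi_s)-\omega(\Xi_s)}h\le-\frac\mu4\,\omega(\Xi_s)+C\sqrt{|I|}\,\nu(1+t-s)L_s^2 .
\]
Since $\omega(\Xi_0)=0$, Gr\"onwall's inequality gives $\omega(\Xi_t)\le C(\nu j)^{2\ell(\ell+1)+1}\sqrt{|I|}$, uniformly in $t$.

\emph{Step 4: conclusion.} Let $f=(f_m)_{m\in I}$. We have $[f]^2\le L_t^2[\Xi_t]^2+L_t^2|I|[\beta_t]^2$. So \eqref{eq:SF} and Step 3 give $\omega(f)\le C(\nu j)^Q\sqrt{|I|}$. The function $G\mapsto\sup_\beta\langle G,f(\beta)\rangle$ is Lipschitz with constant $\sup_\beta|f(\beta)|$, which obeys the same bound by \eqref{eq:ball} and A1. A $1$-Lipschitz function of a standard Gaussian vector is within $C_p$ of its mean in $L^p$. Applying this to $f$ and to $-f$ proves \eqref{eq:group}.
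\end{proof}

\subsubsection{The M-step gap}
\begin{lemma}\label{lem:gap}
Let $c=\sqrt{\mu/32}$. On $\{n\le\tau\}$ one has $\sqrt{\Delta_n}\le\sigma K+(\sqrt{\Delta_0}-ct_n/\sigma)_+$.
\end{lemma}
\begin{proof}
\emph{Step 1: one iteration.} We work on $\{n<\tau\}$. There $|\theta_n|,|X^a_n|,|\hat\theta_n|\le K$, by Lemmas \ref{lem:alpha} and \ref{lem:latent} and \eqref{eq:PL}. By \eqref{eq:incr}, the increments of $\theta_n$ and $X^a_n$ are at most $\sqrt\lambda K$. Assumption A1 gives
\[
F(\theta_{n+1},X_{n+1})\le F(\theta_n,X_n)+\langle\bar g_n,\theta_{n+1}-\theta_n\rangle+\av\langle\nabla_xu_a(\theta_n,X^a_n),X^a_{n+1}-X^a_n\rangle+\lambda K .
\]
Joint convexity of $F$ and $\nabla_\theta F(\hat\theta_n,X_n)=0$ give
\[
F(\hat\theta_{n+1},X_{n+1})\ge F(\hat\theta_n,X_n)+\av\langle\nabla_xu_a(\hat\theta_n,X^a_n),X^a_{n+1}-X^a_n\rangle .
\]
The drift part of $X^a_{n+1}-X^a_n$ is at most $\lambda K$, because $|T(w)|\le|w|$. For the parameter, Property 3 in each coordinate, Lemma \ref{lem:agree} and \eqref{eq:PL} give
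\[
\Big\langle\bar g_n,\ \mu\theta_n+\frac1N\sum_iT\big(M(\bar g_n+\eta^i_n)\big)\Big\rangle\ge\frac{|\bar g_n|}{2\sigma}-K\ge\frac{4c\sqrt{\Delta_n}}\sigma-K .
\]
Subtracting the two bounds on $F$, we find
\begin{equation}\label{eq:gap}
\Delta_{n+1}\le\Delta_n-4c\lambda\sqrt{\Delta_n}/\sigma+\lambda K+\xi_{n+1},
\end{equation}
where
\[
\xi_{n+1}=\sqrt{2/N}\,\langle\bar g_n,B^0_{t_{n+1}}-B^0_{t_n}\rangle+\sqrt2\av\big\langle\nabla_xu_a(\theta_n,X^a_n)-\nabla_xu_a(\hat\theta_n,X^a_n),\,B^a_{t_{n+1}}-B^a_{t_n}\big\rangle .
\]
By A1, both $\bar g_n$ and the gradient differences are at most $K|\theta_n-\hat\theta_n|$ in norm. So \eqref{eq:PL} gives $|\xi_{n+1}|\le K\sqrt{\lambda\Delta_n}$.

Put $Y_n=(1+\Delta_n/\sigma^2)^{1/2}$ and $\delta=\lambda/\sigma^2\in(0,1]$. Concavity gives $Y_{n+1}-Y_n\le(\Delta_{n+1}-\Delta_n)/(2\sigma^2Y_n)$, and $\sqrt{\Delta_n}/\sigma\ge Y_n-1$. Thus \eqref{eq:gap} becomes
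\begin{equation}\label{eq:Y}
Y_{n+1}\le Y_n-2c\delta+\frac{\delta K_n}{Y_n}+\mathsf m_{n+1}\qquad\text{on }\{n<\tau\}.
\end{equation}
Here $K_n\ge0$ satisfies $\|K_n\|_p\le C_p$. The variables $\mathsf m_{n+1}=\mathbf 1_{\{n<\tau\}}\xi_{n+1}/(2\sigma^2Y_n)$ are martingale differences with $\|\mathsf m_{n+1}\|_p\le C_p\sqrt\delta$.

\emph{Step 2: last exit.} Fix $n$ and put $s_j=\delta(n-j)$ for $0\le j\le n$. Let $J$ be the largest $j\le n$ with $Y_j\le1+cs_j$, or $J=0$ if there is none. In both cases
\[
Y_J-cs_J\le1+\big(\sqrt{\Delta_0}/\sigma-c\delta n\big)_+,\qquad Y_k>1+cs_k\quad\text{for }J<k\le n .
\]
Summing \eqref{eq:Y} from $J$ to $n-1$ gives, on $\{n\le\tau\}$,
\[
Y_n\le1+\big(\sqrt{\Delta_0}/\sigma-c\delta n\big)_++\max_{j\le n}(\Gamma_j-cs_j)_+,\qquad
\Gamma_j=\delta K_j+\sum_{j<k<n}\frac{\delta K_k}{1+cs_k}+\Big|\sum_{j<k\le n}\mathsf m_k\Big| .
\]
For $S\ge1$ let $\Gamma^*(S)=\max\{\Gamma_j:s_j\le S\}$. This maximum involves at most $2S/\delta$ indices. The first part of $\Gamma_j$ is at most $(\sum_{s_k\le S}\delta^2K_k^2)^{1/2}\le\sqrt SK$. The second is at most $K\log(1+cS)$. The maximum of the third is at most $\sqrt SK$, by the Burkholder--Davis--Gundy inequality. Hence $\|\Gamma^*(S)\|_p\le C_p\sqrt S$. Using $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, we get
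\[
\max_{j\le n}(\Gamma_j-cs_j)_+\le\Gamma^*(1)+\sum_{S=2,4,8,\dots}\frac{\Gamma^*(S)^4}{(cS/2)^3}\le K,
\]
since the summand has $L^p$ norm at most $C_p/S$. The lemma follows from $\sqrt{\Delta_n}\le\sigma Y_n$ and $\sigma\delta n=t_n/\sigma$.
\end{proof}

\subsubsection{Proof of Propositions \ref{prop:mstep} and \ref{prop:disc}}
\begin{proof}
\emph{Step 1: the taming defect.} We have $\Delta_0\le K$ and $(x-y)_+\le\min\{x,x^2/y\}$. So Lemmas \ref{lem:agree} and \ref{lem:gap}, with \eqref{eq:PL} and $|\bar g_n|\le K|\theta_n-\hat\theta_n|$, give
\begin{equation}\label{eq:track}
|\theta_n-\hat\theta_n|+|\bar g_n+\eta^i_n|\le K\min\{1,\sigma(1+1/t_n)\}\qquad\text{on }\{n\le\tau\},
\end{equation}
where $1/t_0=\infty$. By \eqref{eq:defect} and Property 2,
\[
|r_n|\le\frac1N\sum_i\min\big\{|\bar g_n+\eta^i_n|,\ \sqrt\lambda M|\bar g_n+\eta^i_n|^2\big\}.
\]
Use the first entry if $\sigma=\sqrt\lambda$, and both entries if $\sigma=M^{-1/2}$. In either case, on $\{n\le\tau\}$,
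\[
|r_n|\le K\chi(t_n),\qquad\chi(t):=\min\{1,\sqrt\lambda(1+t^{-2})\}.
\]
Note that $\chi\ge\sqrt\lambda$, and that $\chi(t_n)\le4\chi(s)$ for $s\in[t_n,t_{n+1})$.

\emph{Step 2: the error before $\tau$.} Apply Lemma \ref{lem:comp} to $(\bar\theta,\bar X)$, for which $\mathcal E_0=0$. For $s\in[t_n,t_{n+1})$ the perturbations are
\begin{align*}
\rho^0_s&=r_n+\nabla_\theta F(\bar\theta_s,\bar X_s)-\bar g_n,\\
\rho^a_s&=\nabla_xu_a(\bar\theta_s,\bar X^a_s)-\mu X^a_n-T\big(\nabla_xu_a(\theta_n,X^a_n)-\mu X^a_n\big).
\end{align*}
On $\{n<\tau\}$, Step 1, A1, \eqref{eq:incr} and Property 2 give $|\rho^0_s|+|\rho^a_s|\le K\chi(s)$. Also $\Lambda_s\le K$ there, by Lemmas \ref{lem:cont} and \ref{lem:latent}. We have $\int_0^1\chi^2ds\le C\lambda^{1/4}$, and $\chi^2\le4\lambda$ on $[1,\infty)$. So \eqref{eq:compA} gives
\begin{equation}\label{eq:E}
\mathcal E_t\le K\big(\lambda+\lambda^{1/4}e^{-\mu t}\big)\qquad\text{on }\{t\le\lambda\tau\}.
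\end{equation}
Since $\chi(s)\le C(\sqrt\lambda+e^{-\mu s/2})$, the bounds \eqref{eq:compB} and \eqref{eq:conv} now give
\begin{equation}\label{eq:e}
|\theta_n-\vartheta_{t_n}|\le K\big(\sqrt\lambda+e^{-\mu t_n/2}\big)\qquad\text{on }\{n\le\tau\}.
\end{equation}
Under A3 we have $\tau=\infty$, and \eqref{eq:track} and \eqref{eq:e} prove both propositions.

\emph{Step 3: removing the stopping time.} Suppose that A3 is not assumed. On $\{n\le\tau\}$ we bound $\theta_n$ in two ways. First, \eqref{eq:E} gives
\[
|\theta_n|\le|\vartheta_{t_n}|+\sqrt M\,\lambda^{1/8}K .
\]
Second, $|\nabla_\theta F(0,X_n)-\nabla_\theta F(0,\X_{t_n})|\le KD_{t_n}\le\lambda^{1/8}K$. Together with \eqref{eq:PL} and Lemma \ref{lem:gap}, this gives
\[
|\theta_n|\le|\hat\theta_n|+\sqrt{2\Delta_n/\mu}\le\frac1\mu|\nabla_\theta F(0,\X_{t_n})|+\sqrt{2\Delta_0/\mu}+(\lambda^{1/8}+\sigma)K .
\]
Use the first bound if $M\le\lambda^{-1/8}$, and the second otherwise. In both cases
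\[
|\theta_n|\le H_{t_n}-1+\lambda^{1/16}K\qquad\text{on }\{n\le\tau\}.
\]
If $\tau=n<n_*$, then $|\theta_n|>H_{t_n}$, which forces $\lambda^{1/16}K>1$. Markov's inequality and a union bound give $\PP(\tau<n_*)\le C_p\lambda^{p/16-q}$ for every $p$.

For $n\le n_*$, the event $\{n>\tau\}$ is contained in $\{\tau<n_*\}$. By \eqref{eq:crude}, \eqref{eq:PL} and Lemma \ref{lem:cont}, we always have $|\theta_n|+|\hat\theta_n|+|\vartheta_{t_n}|\le\lambda^{-(\ell+1)/2}K$. Taking $p$ large and using Cauchy--Schwarz, this event contributes at most $C\sqrt\lambda\le C\sigma$ to either $L^2$ norm. With \eqref{eq:track} and \eqref{eq:e}, both propositions follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $S^i_n=M^{-1}\sum_mX^{i,m}_n$. It suffices to prove $\E\theta_n\le7$ for $n\le M/3$, outside the divergent case of (ii).

(i) The tamed step $\gamma w/(1+\sqrt\gamma|w|)$ has norm at most $\sqrt\gamma$, so it changes $S^i_n$ by at most $\sqrt{\gamma/M}$. The rest of the update multiplies $S^i_n$ by $1-\gamma\mu$ and adds a centred Gaussian of variance $2\gamma/M$. Thus, for $n\le M/3$,
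\[
S^i_n\le\sqrt{\gamma/M}\,\min\{n,1/(\gamma\mu)\}+G^i_n\le\sqrt{n/(\mu M)}+G^i_n\le1+G^i_n,
\]
where $G^i_n$ is a centred Gaussian with variance at most $6/M$. Put $P_n=\frac MN\sum_i(G^i_n-1)_+$. A centred Gaussian $G$ of variance $v$ satisfies $\E(G-1)_+^2\le\frac v2e^{-1/(2v)}$. Hence $\E P_n^2\le3Me^{-M/12}\le1/3$.

The $\theta$-coordinate of $w$ for particle $i$ is $(M-\mu)\theta_n-MS^i_n$. If $\theta_n\ge3$, it is at least $-M(G^i_n-1)_+$, so the update of $\theta_n$ before the noise is at most $(1-\gamma\mu)\theta_n+\gamma P_n$. If $\theta_n<3$, that update is at most $3+\sqrt\gamma\le4$. With $f_n=(\theta_n-4)_+$, both cases give
\[
f_{n+1}\le\big|(1-\gamma\mu)f_n+\gamma P_n+\sqrt{2\gamma/N}\,\xi_{n+1}\big|,
\]
where $\xi_{n+1}$ is a standard Gaussian independent of the past. By convexity of the square,
\[
\E f_{n+1}^2\le(1-\gamma\mu)\E f_n^2+\frac\gamma\mu\E P_n^2+2\gamma\le\Big(1-\frac\gamma3\Big)\E f_n^2+3\gamma .
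\]
Since $f_0=0$, we get $\E f_n^2\le9$, and so $\E\theta_n\le4+\E f_n\le7$.

(ii) For both algorithms, each step multiplies the vector $(10-\E\theta_n,\,10-\E S^1_n)$ by $I-\lambda A$, where $A=\left(\begin{smallmatrix}M&-M\\-1&2\end{smallmatrix}\right)$. The eigenvalues $a_\pm=(M+2\pm\sqrt{M^2+4})/2$ satisfy $0<a_-<1$ and $a_+-a_-\ge M$. Since $\E\theta_0=\E\theta_1=0$,
\[
10-\E\theta_n=10\,\frac{a_+(1-\lambda a_-)^n-a_-(1-\lambda a_+)^n}{a_+-a_-}.
\]
If $\lambda a_+>2$, then $|1-\lambda a_+|>\max\{1,|1-\lambda a_-|\}$ and the mean diverges geometrically. Otherwise $\lambda a_-\le2/M$ and $|1-\lambda a_+|\le1$. For $n\le M/3$ this gives $10-\E\theta_n\ge10(1-2n/M-1/M)\ge3$.
\end{proof}

\section{Verifying Assumptions in Model Examples}\label{app:verify}
\begin{remark}
The model \eqref{eq:gauss} satisfies A1 and A2 with $\mu=1/3$. The model of Section \ref{sec:reg} satisfies A1 with $\ell=2$ and A2 with $\mu=\kappa/3$, and it violates A3.
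\end{remark}
\begin{proof}
In both models the $u_m$ are polynomials of degree at most four with uniformly bounded coefficients, which gives A1. The inequality $(s-t)^2+s^2\ge(s^2+t^2)/3$ gives A2 for \eqref{eq:gauss}. For the regression model, the Hessian form of $U$ in a direction $(\phi,\xi)$ is at least
\[
\sum_m\big[(\xi_m-\langle z_m,\phi\rangle)^2+\xi_m^2\big]\ge\tfrac13\big(\kappa M|\phi|^2+|\xi|^2\big),
\]
which gives A2. Finally, choose $m$ with $z_m\ne0$, fix $x=1$ and let $\theta\to\infty$ in the direction $z_m$. Then $x\,\partial_xu_m\sim-4\langle z_m,\theta\rangle^3$. So A3 fails, as does any variant that allows an extra term $-\rho|\theta|^2$, such as A3-ii of \cite{JMS}.
\end{proof}
\end{document}
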